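# Three's Company with rare errors: a cube-root law in moderately large populations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**
In the game Three's Company of Pemantle and Skyrms, each agent invites two partners, with probability proportional to the product of her discounted propensities for them. The population ends in cliques of sizes 3, 4 and 5, and every such partition is possible. We ask which cliques persist when each invitation independently goes astray with probability $\epsilon$. We fix the discount and let $\epsilon\to0$, with population size $N\le\epsilon^{-b}$ for some $b<1$. In the stationary regime, the number of cliques is as large as possible when $N\ll\epsilon^{-1/3}$. When $N$ is of order $\epsilon^{-1/3}$, the number of cliques of four is asymptotically Poisson, conditioned to be congruent to $N$ modulo 3. For larger $N$ it is asymptotic to a constant times $N\epsilon^{1/3}$. Cliques of five have a second threshold, at $N$ of order $\epsilon^{-2/3}$. Above the first threshold, the number of cliques takes time of order $\epsilon^{-5/3}$ to equilibrate.

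## 1 Introduction

A population meets daily in groups of three. Every agent invites two others, favoring those she has seen recently, and old meetings fade from memory at a fixed rate. Pemantle and Skyrms [PS04a] call this game Three's Company. They show that the population ends up divided into cliques of three, four and five, which we call triples, quartets and quintets, and that any such division can occur. Now suppose that each invitation, with a small probability $\epsilon$, is delivered to a random person. The two cliques involved may mingle for some days, and when they come apart they need not have their old sizes. Which sizes does one see after this has gone on for a long time?

We answer this for a fixed discount, as $\epsilon\to0$, in populations of size $N\le\epsilon^{-b}$ with $b<1$. On most days, then, nobody errs. The answer has three parts. First, errors favor triples. Second, their effect is much weaker than the size of $\epsilon$ suggests: once $N\gg\epsilon^{-1/3}$, a fraction of order $\epsilon^{1/3}$ of the agents lives in quartets. Third, in that range the long run is slow to arrive. Each agent errs about once in $1/\epsilon$ days, but the number of cliques needs of order $\epsilon^{-5/3}$ days to equilibrate.

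## 2 Reinforcement learning and noise

Discounting and occasional experimentation were both among the modifications of reinforcement learning considered by Roth and Erev [RE95]. The first creates traps and the second lets the process out of them. A state that keeps positive stationary probability as the noise vanishes is called *stochastically stable* [FY90, You93]. Which states are stable may depend on how errors are modeled [BL96]. It may also depend on the order in which the noise is made small and the population large [San10].

The closest earlier result is Theorem 5 of Skyrms and Pemantle [SP00], on the two-person game Friends II. With discounting and a fixed population, the stochastically stable networks there are the pairings, with one star of size three if the population is odd. Their argument is that one error can increase the number of groups, while two are needed to leave a state where that number is maximal. We take this idea from them. For fixed $N$, part (i) of Theorem 4.1 below is the analogue of their theorem.

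For Three's Company without noise, [PS04a] identifies the traps. The companion paper [PS04b] shows that, for fixed $N$, reaching a trap can take time exponential in the reciprocal of the discount parameter. We know of no earlier treatment of this game with errors. Our main concern is what happens when $N$ grows as $\epsilon$ shrinks.

## 3 Mathematical background

A clique may be thought of as a molecule, and an error as a collision. Reversible systems of mass-action reactions have stationary laws that are products of Poisson laws, conditioned on the conserved quantities [Whi86, ACK10]. This explains the form of our limit laws, although our process is not such a system. To remove a fast reaction we use corrected test functions, a standard averaging device; see [BKPR06] for multiscale reaction networks. We recognize Poisson laws through identities of the kind used by Chen [Che75].

Two features of the game need separate attention. The outcome of a collision depends on the propensities inside the colliding cliques, which keep fluctuating. We handle this by a coupling familiar from distance-diminishing learning models [Nor72]. More seriously, we must know that the population is divided into cliques at all. A trapping argument that prescribes the choices of every agent has a success probability exponentially small in $N$, and cannot compete with errors arriving at a polynomial rate. Proposition 6.5 gives a bound linear in $N$. The main obstacle there is a popular agent with many followers who do not know one another.

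## 4 Three's Company with errors

### 4.1 Specification of the model

Fix $x\in(0,1)$ and put $q=1-x$. The state is a symmetric matrix $W$ of weights on pairs of agents in $[N]$, with zero diagonal. The *degree* of $i$ is $d_i=\sum_jW_{ij}$. On each day every agent $i$, acting as host, independently draws an ordered pair of distinct agents:

$$\mathbb P(i\text{ draws }(j,k))=\frac{W_{ij}W_{ik}}{d_i^2-\sum_lW_{il}^2}.\tag{1}$$

This is the rule described in words, and used in the proofs, in [PS04a] and [PS04b]. The displayed formula in those papers has an additional factor $W_{jk}$. We make no claim about that variant.

Each of the day's $2N$ invitations then independently *slips* with probability $\epsilon$. A slip has a *target*, uniform on $[N]$, who replaces the intended guest. A host's two invitations are treated in order, and a slip whose target is already in the trio does nothing. Let $U(i,t)$ be the trio finally hosted by $i$ on day $t$. The weights are updated by

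$$W_{ij}(t+1)=qW_{ij}(t)+\#\{k:\ i,j\in U(k,t)\}.\tag{2}$$

We work on the compact invariant set $\mathcal W_N$ of matrices produced by (2) from an infinite history of trios, one for each host on each past day. The process started from $W_{ij}=1$ for all $i\ne j$, as in [PS04a], approaches $\mathcal W_N$ geometrically fast. For $\epsilon>0$ there is a unique stationary law (Lemma 6.4).

The trios of the most recent day form a graph. Let $A$ and $B$ be its numbers of components of sizes four and five, and define the *surplus*

$$X=N-3\cdot(\text{number of components}).$$

When all components have size at most five, $X=A+2B$.

### 4.2 Analysis of the model

There are positive constants $\kappa_4,\kappa_5,\gamma$, depending only on $x$ and given in (7), for which the following theorems hold. Write

$$\lambda=\kappa_4N\epsilon^{1/3},\qquad\mu=\kappa_5N\epsilon^{2/3}.$$

**Theorem 4.1.** *Fix $x\in(0,1)$ and $b\in(0,1)$, and let $\epsilon\to0$ with $6\le N\le\epsilon^{-b}$. In the stationary process, with probability tending to one, all components have size 3, 4 or 5. Moreover:*

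*(i) If $\lambda\to0$, there are exactly $\lfloor N/3\rfloor$ components with probability tending to one.*

*(ii) If $\lambda\to\lambda_0\in(0,\infty)$ and $N\equiv\rho\pmod3$, then $A$ converges in law to a Poisson variable of parameter $\lambda_0$ conditioned to be congruent to $\rho$ modulo 3.*

*(iii) If $\lambda\to\infty$, then $A/\lambda\to1$ in probability.*

*(iv) If $N\to\infty$ and $\mu\to\mu_0\in[0,\infty)$, then $B$ converges in law to a Poisson variable of parameter $\mu_0$. If $\mu\to\infty$, then $B/\mu\to1$ in probability.*

The proof is in the appendix, but the exponents can be guessed. One slip joins two cliques, and the only changes of size it can cause are

$$4+4\rightleftharpoons3+5,\qquad4+5\to3+3+3,\qquad5+5\to3+3+4.$$

Suppose quartets have a small density $p$. The first pair of reactions holds the density of quintets at order $p^2$, so surplus is destroyed at a rate of order $\epsilon p^3$ per agent. The cheapest way to create surplus is $3+3+3\to4+5$. This needs two slips in quick succession and has a rate of order $\epsilon^2$. The two rates balance when $p$ is of order $\epsilon^{1/3}$.

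The same balance governs the medium run. Let $y(s;y_0)$ solve $y'=1-y^3$ with initial value $y_0$.

**Theorem 4.2.** *Let $x,b,N,\epsilon$ be as in Theorem 4.1, and suppose $\lambda\to\infty$.*

*(i) Start from a state in $\mathcal W_N$ consisting of groups of sizes 3, 4 and 5, with no weight between groups. Suppose that $\epsilon t\to\infty$ and that $s=\gamma\epsilon^{5/3}t$ stays bounded. Then, with $y=y(s;X(0)/\lambda)$,*

$$\frac{X(t)-\lambda y}{\lambda(1+y)}\to0\quad\text{in probability.}$$

*(ii) If $\epsilon^{5/3}t\to\infty$, then $X(t)/\lambda\to1$ in probability, from any initial state in $\mathcal W_N$ and also from the all-ones state.*

For example, if the initial surplus in (i) is of order $N$, then

$$X(t)\sim\frac{\kappa_4N}{\sqrt{2\gamma\epsilon t}}\qquad\text{for }\epsilon^{-1}\ll t\ll\epsilon^{-5/3}.$$

Part (i) also shows that the time scale in (ii) cannot be shortened.

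### 4.3 Further discussion

The constants are built from absorption probabilities of noiseless games with at most ten players. We have no closed forms for them.

It matters that the two invitations slip independently. If a host's whole choice were randomized at once, a single error could join three triples, and the balance above would be different.

Our proofs do not reach $N\ge1/\epsilon$. A popular agent introduces only two of her followers to each other per day, while errors could bring her new followers at a rate proportional to the number she has. We do not know whether such an agent can sustain herself in a very large population.

## 5 Conclusion

For a fixed population, rare errors select the partitions with as many cliques as possible. That prediction already fails when $N$ is of order $\epsilon^{-1/3}$, although the whole population then makes only of order $\epsilon^{2/3}$ errors per day. The reason is that three units of surplus must be brought together before any of them can be removed, and in a large population they are slow to find one another.

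## 6 Appendix: proofs of Theorems 4.1 and 4.2

Positive constants $c,C$ may depend on $x$, $b$ and other fixed parameters, but not on $N$, $\epsilon$ or the state. For each state we fix a history producing it, using the actual trios for days already played. "Yesterday" is the last day of that history.

### 6.1 Local estimates

Write $W(i,R)=\sum_{j\in R}W_{ij}$ and $\partial S=\sum_{i\in S}W(i,S^c)$. A trio *crosses* $S$ if it meets both $S$ and $S^c$. On $\mathcal W_N$ we have $d_i\ge2/x$ and $W_{ij}\le d_i/2$. The denominator in (1) therefore lies between $d_i^2/2$ and $d_i^2$, and

$$\mathbb P(i\text{ draws }(j,k))\ge\frac{W_{ij}W_{ik}}{d_i^2},\qquad\mathbb P(i\text{ draws a member of }R)\le\frac{4W(i,R)}{d_i}\le2xW(i,R).\tag{3}$$

We use two consequences repeatedly.

**(a)** Some draw crosses $S$ today with probability at most $4x\,\partial S$. Hence, if no slip has its host or target in $S$, the probability that $S$ is crossed within $T$ days is at most $4(1-q^T)\partial S$.

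**(b)** Let a set $Q$ have total degree $D$, and suppose there is no slip today. Whatever one specified host draws, the total degree of $Q$ tomorrow is at most $31D$ with conditional probability at least $1/2$. Indeed, by Markov's inequality, with this probability at most $4D$ other hosts draw a member of $Q$. The total degree then grows by at most $6(|Q|+1+4D)\le30D$.

A *clique* is a set $S$ with $3\le|S|\le5$ and $\partial S<1/8$. It is a component of yesterday's graph, so distinct cliques are disjoint. Its members have degree less than $11/x$, since at most five trios a day lie inside it. An agent in no clique is *loose*. Let $\partial$ be the sum of $\partial S$ over all cliques.

The *reserve* of an agent in a set $R$ is the sum of her weights into $R$, less the largest of them. It is nondecreasing in the weights.

**Lemma 6.1.** *An agent with reserve at least $\eta>0$ in $R$, and total weight $w$ outside $R$, draws both guests from $R$ with probability at least $e^{-2w/\eta}$. Consequently, suppose $\epsilon=0$ and every agent has reserve at least $\eta\in(0,1]$ in her own block of some partition. Then the probability that no block is ever crossed is at least $\exp(-2\sum_S\partial S/(\eta x))$, where the sum is over blocks.*

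PROOF: Let $\sigma\ge\eta$ be her weight into $R$. Ordered pairs inside $R$ contribute at least $\sigma\eta$ to the denominator of (1), and the others at most $2\sigma w+w^2$. The probability is thus at least $(1+w/\eta)^{-2}\ge e^{-2w/\eta}$. After a day without crossings all reserves are at least 1, and all boundaries have been multiplied by $q$. Multiply over agents and days. $\square$

A *$K$-seed* is a set of three agents of degree at most $K$, connected by edges of weight at least $1/K$, and not contained in a clique. Let $Z_K$ be the number of $K$-seeds. Note that $Z_K\le C_KN$.

**Lemma 6.2.** *For each $K$ there are $T$ and $c$ such that, when $\epsilon=0$, every $K$-seed $S$ lies in a set $S'$ of size at most five for which $\mathbb P(\partial S'\le1/16\text{ on day }T)\ge c$.*

PROOF: Call $z\notin R$ a *dependent* of $R$ if $W(z,R)>d_z/4$. If $R$ has total degree $D$, its dependents have total degree at most $4D$, and each has an edge of weight at least $1/(2|R|)$ into $R$. Any other agent outside $R$ has reserve at least $d_z/4\ge1/2$ in $R^c$.

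Start with $R=S$ and add dependents of the current set one at a time, stopping when there are none or when $|R|=6$. If $|R|\le5$, put $S'=Q=R$. If $|R|=6$, put $S'=S$ and let $Q$ consist of $R$ and all dependents of $S$. In both cases $Q$ has bounded size and total degree, is connected by edges of weight at least $c$, and contains all dependents of $S'$. Also, $Q\setminus S'$ is empty or has at least three members.

We now complete $Q$ by introductions, as in the appendix of [PS04a]. On each day, let one member draw two of her neighbors in $Q$ who are not yet joined, and impose the degree bound in (b). By (3), with probability at least $c$, after a bounded number $T_0$ of days all edges in $Q$ have weight at least $c$ and its total degree is bounded.

Lemma 6.1 now applies to the partition $\{S',S'^c\}$. Each member of $Q$ has two neighbors in $Q$ on her own side, and every other agent has reserve at least $q^{T_0}/2$. So with probability at least $c$ the set $S'$ is never crossed again, and its boundary falls below $1/16$ in bounded time. $\square$

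Define
$$\Phi=\sum_{3\le|S|\le5}|S|\,(1-8\,\partial S)_+\ \in[0,N].$$

**Lemma 6.3.** *For each $K$ there are $T,c,C$ such that, if $\epsilon N$ is small enough,*
$$\mathbb E[\Phi(T)\mid W(0)]-\Phi(0)\ge c\,(Z_K(0)+\partial(0))-C\epsilon N.$$
*When $\epsilon=0$, $\Phi$ is a submartingale.*

PROOF: A given clique $S$ contains the host or target of a slip within $T$ days with probability at most $20\epsilon T$. By (a), the expected value of $(1-8\partial S)_+$ on day $T$ exceeds its initial value by at least $4(1-q^T)\partial S-20\epsilon T$. This holds for every $T$. All other terms of $\Phi$ start at zero, including those of the sets $S'$ in Lemma 6.2. With $T$ as in that lemma, each of these gains at least $c$ in expectation, since with probability at least $1/2$ there is no slip in $T$ days. Each $S'$ contains at most ten seeds. $\square$

**Lemma 6.4.**

*(i) Games started from $W$ and $W'$, with the same slips, can be coupled so that their trios agree forever with probability at least $1-C\|W-W'\|_1$.*

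*(ii) Suppose $N$ is bounded and $\epsilon=0$. With probability at least $1-Ce^{-ct}$, on day $t$ no agent is loose and $\partial\le e^{-ct}$. In particular there is almost surely a final partition into cliques, crossed only finitely often. If the positive weights form a connected graph, every partition into sets of sizes 3, 4 and 5 has positive probability of being the final one.*

*(iii) Fix $N$ and $\epsilon$, with either $\epsilon>0$ or $3\le N\le5$. There is a unique stationary law, and for continuous $g$, $\mathbb Eg(W(t))$ converges to its stationary value uniformly in the initial state.*

PROOF: (i) Since $d_i\ge2$ and $W_{ij}\le d_i/2$, the law (1) is a Lipschitz function of row $i$, from $\ell^1$ to total variation. While the trios agree, the distance between the states is $q^t\|W-W'\|_1$. Sum over $t$. This also applies to states reached from the all-ones matrix.

(ii) We have $N-\Phi=\#\{\text{loose agents}\}+8\sum|S|\partial S$, with the sum over cliques. All degrees are bounded, so the trio hosted yesterday by a loose agent is a $K$-seed for a fixed $K$. By Lemma 6.3, $\mathbb E(N-\Phi)$ decays exponentially. Markov's inequality and (a) give the first two assertions. For the last, make all weights positive by introductions and apply Lemma 6.1.

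(iii) Fix a configuration of trios and an integer $n$. From any state, with probability bounded below, this configuration occurs on $n$ consecutive days after a fixed delay. When $\epsilon>0$, slips can produce it. When $N\le5$, yesterday's graph is connected, and introductions make all weights at least $c$. Run two copies independently until both do this at once. They are then within $O(q^n)$ of each other, and (i) applies. Since $n$ is arbitrary, $\mathbb Eg(W(t))$ forgets the initial state uniformly. A stationary law exists by compactness. $\square$

### 6.2 Breaking up a large population

**Proposition 6.5.** *Let $\epsilon\ge0$, with $\epsilon N$ small enough. Start anywhere in $\mathcal W_N$, and let $t$ be independent and uniform on $\{0,\dots,n-1\}$. Then, with $\beta=\epsilon N+N/n$,*
$$\mathbb P(\text{some agent is loose on day }t)+\mathbb E\,\partial(t)\le C\beta.$$

PROOF: If a function of the state is $O(N)$, its expectations on days $t$ and $t+O(1)$ differ by $O(N/n)$. Lemma 6.3 therefore gives, for every fixed $K$,

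$$\mathbb E\,\partial\le C\beta,\qquad\mathbb EZ_K\le C_K\beta.\tag{4}$$

Call $h$ a *hub* if $d_h\ge K_0:=100/(qx)$, and let $H$ be the set of hubs. The trio hosted yesterday by a loose agent is a $K_0$-seed or contains a hub. So it suffices to prove $\mathbb E|H|\le C\beta$.

A hub $h$ is loose both today and tomorrow. Hence any agent joined to $h$ tomorrow by weight at least 1 is also loose then. Say that $h$ *produces* a $K$-seed if tomorrow some member of a $K$-seed is so joined to her. A given $K$-seed is produced by at most $3K$ hubs. By (4),

$$\mathbb E\,\#\{h\in H:\ h\text{ produces a }K\text{-seed}\}\le C_K\beta.\tag{5}$$

For a pair $\{i,j\}$ and a third agent $h$, let the *leak* $L$ be the total weight from $\{i,j\}$ to agents outside $\{i,j,h\}$. Put
$$\psi_{ijh}=(1-8L)_+\mathbf 1_{h\in H},\qquad\Psi=\sum\psi_{ijh}.$$
If $\psi_{ijh}>0$, call $\{i,j\}$ a *couple attached to $h$*. In that case every trio that met $\{i,j\}$ yesterday was $\{i,j,h\}$, and $d_i,d_j<7/x$. Thus couples are disjoint and $\Psi\le N$. We show that hubs which are not producing seeds create couples faster than they destroy them.

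*Losses.* Let $f_h$ be the fraction of $d_h$ on edges to couples attached to $h$. Fix a small $\eta>0$ and let $K_1=\max\{K_0/q,\,7/(x\eta)\}$.

If $d_h>K_1$, each couple carries at most a fraction $\eta$ of $d_h$. So $h$ draws members $i,i'$ of two different couples $\{i,j\}$ and $\{i',j'\}$ with probability at least $f_h(f_h-\eta)_+$. By (b), with conditional probability at least $c$ she then produces the $K$-seed $\{i,j,i'\}$, where $K$ depends only on $x$. Since $f\le2\eta+f(f-\eta)_+/\eta$, (5) gives
$$\mathbb E\sum_{h:\,d_h>K_1}f_h\le2\eta\,\mathbb E|H|+C_\eta\beta.$$

A hub with $d_h>K_1$ is still a hub tomorrow. By (3), the leak of a couple attached to her is reinforced with probability at most $4xL+4W(h,\{i,j\})/d_h+8\epsilon$. As $(1-4xL)(1-8qL)\ge1-8L$, the conditional mean of $\psi_{ijh}$ falls in one day by at most $4W(h,\{i,j\})/d_h+8\epsilon$. If instead $d_h\le K_1$, it falls by at most 1, and $\{i,j,h\}$ is a $K_1$-seed. Altogether, these bounds on one day's losses have expected sum at most

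$$8\eta\,\mathbb E|H|+C_\eta\beta.\tag{6}$$

*Gains.* Let $V_{hi}\le1/x$ be the discounted number of past trios hosted by $i$ that contain $h$. Then $d_h=2\sum_iV_{hi}$ and $\sum_hV_{hi}=3/x$, and $V_{hi}\le W_{hi}$ for $i\ne h$. At least half of the hubs therefore satisfy $\sum_{i\in H}V_{hi}\le6/x$, and so $\sum_{i\notin H}V_{hi}\ge d_h/4$. Such a hub draws two non-hubs $i,j$, not already a couple attached to her, with probability at least
$$d_h^{-2}\,\frac{d_h}4\Big(\frac{d_h}4-\frac2x\Big)\ge\frac1{32}.$$
By (b), with conditional probability at least $c$ this trio is formed and $d_i+d_j\le C_1$ tomorrow. Choose $T$ with $C_1q^T\le1/16$, and consider tomorrow's state.

If $d_h\le K_0q^{-T}$, or if $\{i,j\}$ has a dependent $z$, then $h$ has produced the $K$-seed $\{i,j,h\}$ or $\{i,j,z\}$, with $K$ depending only on $x$.

Otherwise $h$ remains a hub for $T$ more days. Throughout those days, everyone outside $\{i,j\}$ has reserve at least $q^T/2$ in $\{i,j\}^c$. By (3) and Lemma 6.1, with probability at least $c$, on each of those days there is no slip, both $i$ and $j$ host $\{i,j,h\}$, and nobody else draws $i$ or $j$. Then $\psi_{ijh}$, which was zero on day $t$, is at least $1/2$ on day $t+T+1$.

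Apply this to the terms of $\Psi$ that vanish on day $t$, using (5). Apply (6), on each of the $T+1$ days, to the other terms. We get
$$\mathbb E[\Psi(t+T+1)-\Psi(t)]\ge\big(c-8\eta(T+1)\big)\mathbb E|H|-C_\eta\beta,$$
where $c$ and $T$ do not depend on $\eta$. The left side is $O(\beta)$. Taking $\eta$ small finishes the proof. $\square$

From now on $\epsilon\to0$ and $6\le N\le\epsilon^{-b}$. Put $\ell=\lceil\log^2\epsilon\rceil$ and $\delta=4\epsilon N\ell$, so that $\delta$ is at most a positive power of $\epsilon$. A state is *settled* if no agent is loose and $\partial\le\epsilon^{20}$.

Apply the proposition with $n=\lceil1/\epsilon\rceil$. By (a), with probability $1-o(1)$ the following $\ell$ days have no slips and no crossings. Hence from any start, a settled state is reached by day $2/\epsilon$ with probability $1-o(1)$. Likewise, the stationary state is settled with probability $1-o(1)$.

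### 6.3 The effect of one round

A *round* waits for a slip and ends as soon as $\ell$ consecutive days without slips have followed a slip. Fix $M$ with $\delta^M\le\epsilon^{20}$. A round started in a settled state *succeeds* if no clique is crossed before the first slip, the final state is settled, and at most $2M$ of the original cliques have changed. On a failed round we count all increments as zero.

Let $n_3$ be the number of triples, and put
$$u=\frac{A(A-1)}{N^2},\qquad v=\frac{3n_3B}{N^2},\qquad w=\frac{B(X-2)}{N^2}=\frac{AB+2B(B-1)}{N^2}.$$

**Lemma 6.6.** *A round from a settled state fails with probability at most $\epsilon^{10}$. There are positive constants $a_1,\dots,a_5$, depending only on $x$, and disjoint events with the following effects and probabilities:*

| reaction | $\Delta B$ | $\Delta X$ | probability |
|---|---|---|---|
| $4+4\to3+5$ | $1$ | $0$ | $(a_1+o(1))\,u$ |
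| $3+5\to4+4$ | $-1$ | $0$ | $(a_2+o(1))\,v$ |
| $4+5\to3+3+3$ | $-1$ | $-3$ | $(a_3+o(1))\,AB/N^2$ |
| $5+5\to3+3+4$ | $-2$ | $-3$ | $(a_4+o(1))\,B(B-1)/N^2$ |
| $3+3+3\to4+5$ | $1$ | $3$ | $a_5\epsilon+O(r)$ |

*Here $r=\epsilon\,(\ell(X+1)/N+o(1))$. Outside these events, $X$ changes with probability $o(w)+O(r)$, and $B$ changes without $X$ changing with probability $o(u+v)+O(r)$. All estimates are uniform in $N$ and in the settled state.*

PROOF: Replace every past trio that crosses a clique by one inside its host's clique. This moves the state by $O(\epsilon^{20})$. Under the coupling of Lemma 6.4(i), the discrepancy shrinks by a factor of $q^\ell$ or less during the round. So we may assume there is no weight between cliques.

A slip *links* the cliques of its host and target. Given the slips, the connected clusters of linked cliques evolve as independent games. Order the invitations by day and then by host. The first slip has a given host and target with probability $(1+O(\delta))N^{-2}$. After any slip, the round has a next slip with a given host and target with probability at most $\delta N^{-2}$. Thus there are more than $M$ slips with probability at most $\delta^M$. Otherwise the clusters have bounded size, and Lemma 6.4(ii), applied to the last $\ell$ days, gives the bound on failure. Additive errors of order $\epsilon^{10}$ do not affect the table, since $N^{-2}\ge\epsilon^2$.

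*One slip.* For the first four rows, take rounds with exactly one slip. Its location is independent of the waiting time, which tends to infinity in probability. By Lemma 6.4(iii), the two cliques it links have asymptotically independent stationary weights. By Lemma 6.4(i) and (ii), the probability of each final partition of their union is a positive continuous function of those weights. Averaging over the weights and summing over locations gives $a_1,\dots,a_4$. No other change is possible, because 6 and 7 each have only one partition into parts 3, 4 and 5, while 8, 9 and 10 each have two.

*Two slips linking three triples.* An isolated triple has all its weights equal to $3/x$. Fix three triples. A *pattern* is a pair of slips linking all three, specified by their invitations, their targets, and the number $g\ge0$ of days between them. Let $\zeta$ be the sum, over all patterns, of the probability that the nine-agent game with just those slips ends as $4+5$.

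By Lemma 6.4(ii), $\zeta>0$. To see that $\zeta<\infty$, note that by the time of the second slip, with probability $1-O(e^{-cg})$, the first six agents form two triples with boundaries $O(e^{-cg})$. The second slip touches only one of them. By (a), the other is then never crossed, except with probability $O(e^{-cg})$, and this rules out $4+5$.

A pattern with $g\le\ell$ is the round's entire set of slips with probability $(1+O(\delta))\,\epsilon/(2N^3)$. The fifth reaction therefore occurs in this way with probability $\binom{n_3}3(\zeta+o(1))\,\epsilon/(2N^3)$. As $n_3=N/3-O(X)$, this gives the last row, with $a_5=\zeta/324$.

*Other rounds.* The probability of exactly $j\le M$ slips, among them links between $i$ prescribed pairs of cliques, is $O(\delta^{j-1}N^{-2i})$. Rounds with several slips but no cluster of three or more cliques thus change $X$ with probability $O(\delta w)$, and change $B$ alone with probability $O(\delta(u+v))$. Three linked cliques, not all triples, occur with probability $O(XN^2\delta N^{-4})=O(\epsilon\ell X/N)$. Three linked triples in a round with more than two slips occur with probability $O(\delta^2/N)=o(\epsilon)$. $\square$

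The constants in the theorems are

$$\kappa_4=\Big(\frac{a_2a_5}{a_1a_3}\Big)^{1/3},\qquad\kappa_5=\frac{a_1\kappa_4^2}{a_2},\qquad\gamma=\frac{6a_5}{\kappa_4}.\tag{7}$$

Let $\mathcal LF$ be the conditional expected increment of $F$ in a round. Write $(X)_3=X(X-1)(X-2)$ and $e=(X+1)(w+\epsilon+r)$. From $X=A+2B$ and $3n_3=N-4A-5B$ we have
$$(X-2)u=\frac{(X)_3}{N^2}+O(Xw),\qquad(X-2)v=Nw+O(Xw),$$
$$Bu\le Xw,\qquad(B-1)v=\frac{B(B-1)}N+O(Xw).$$
Since the jumps of $X$ and $B$ are bounded, Lemma 6.6 gives

$$\mathcal LX\le-cw+C(\epsilon+r),\tag{8}$$
$$\mathcal LB\le-cv+C(u+w+\epsilon+r),\tag{9}$$
$$\mathcal L[B(B-1)]\le-cB(B-1)/N+o(u+v)+Ce.\tag{10}$$

Next let $h$ satisfy $|h|\le C$ and $|h(X+3)-h(X)|\le C/(X+1)$. Define $f$ on the residue class of $N$ by $f(X)-f(X-3)=h(X)$, starting from zero. Any jump changes $B(X-2)h(X)$ by $O(X+1)$, so

$$\mathcal Lf(X)=a_5\epsilon\,h(X+3)-a_3w\,h(X)+o(w)+O\big(r+B(B-1)/N^2\big),\tag{11}$$
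$$\mathcal L[B(X-2)h(X)]=h(X)\Big(a_1\frac{(X)_3}{N^2}-a_2Nw\Big)+o\Big(\frac{(X)_3}{N^2}+Nw\Big)+O(e).\tag{12}$$

In particular,

$$\mathcal L[B(X-2)]\ge c\,(X)_3/N^2-CN(w+\epsilon+r).\tag{13}$$

### 6.4 Proof of Theorem 4.1

The first assertion was proved at the end of Section 6.2.

Condition the stationary process on a slip on day 0 and none in the preceding $\ell$ days. The states at successive occurrences of this event are identically distributed, and these occurrences are the first slips of successive rounds. Since today's slips are independent of today's state, the common law is within $O(\delta)$ of the stationary law in total variation.

Let $n=\lceil\epsilon^{-5}\rceil$. With probability $1-o(1)$, the initial state is settled and the first $n$ rounds succeed. Choose one of these rounds uniformly, and condition on the initial state being settled and all earlier rounds succeeding. In this proof, $\mathbb E$ refers to the state at the start of the chosen round. The law of $(A,B)$ is then within $o(1)$ of its stationary law, so it suffices to find its limits. By telescoping,

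$$\mathbb E\,\mathcal LF=O(\epsilon^3)\qquad\text{whenever }|F|\le CN^2.\tag{14}$$

*A third moment.* By (8), (13) and (14),
$$\mathbb Ew\le C(\epsilon+\mathbb Er),\qquad\mathbb E(X)_3\le CN^3(\epsilon+\mathbb Er).$$
Always $r\le C\epsilon\ell$. If $N\le\ell^2$, this gives $\mathbb E(X)_3\to0$. If $N>\ell^2$, it gives $\mathbb EX\le2+CN(\epsilon\ell)^{1/3}$, and hence

$$\mathbb Er=o(\epsilon),\qquad\mathbb Ew\le C\epsilon,\qquad\mathbb E(X)_3\le C\lambda^3.\tag{15}$$

In either case, $\lambda\to0$ implies $\mathbb P(X\ge3)\to0$. This proves (i).

Now suppose $N\to\infty$. We have $B/N=v+O(w+B/N^2)$, so (9) and (14) give

$$\mathbb EB\le C\,\mathbb EX^2/N+CN(\epsilon+\mathbb Er).\tag{16}$$

This tends to zero if $\lambda\to0$, and it is $O(\lambda^2/N)=O(\mu)$ if $\lambda\ge c$. Passing to subsequences proves (iv) when $\mu_0=0$.

*The balance equation.* Assume from now on that $\lambda\ge c$. Lemma 6.6 gives $\mathcal LX^2\le-cXw+C(X+1)(\epsilon+r)$. With (14), (15) and $\ell\lambda/N\to0$, this yields
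$$\mathbb Ee\le C\epsilon\lambda=o(\epsilon N).$$
Also $\mathbb E(u+v)\le C\lambda^2/N^2\le C\epsilon N$, so (10) gives $\mathbb EB(B-1)/N^2=o(\epsilon)$. Taking expectations in (11) and (12),
$$a_3\,\mathbb E[w\,h(X)]=a_5\epsilon\,\mathbb Eh(X+3)+o(\epsilon),$$
$$a_1\,\mathbb E[(X)_3h(X)]=a_2N^3\,\mathbb E[w\,h(X)]+o(\epsilon N^3).$$
Therefore

$$\mathbb E[(X)_3h(X)]=\lambda^3\big(\mathbb Eh(X+3)+o(1)\big).\tag{17}$$

If $\lambda\to\lambda_0$, the laws of $X$ are tight by (15). Taking $h$ to be the indicator of $j\ge3$ shows that any limit law $p$ satisfies $(j)_3\,p_j=\lambda_0^3\,p_{j-3}$. So $p_j$ is proportional to $\lambda_0^j/j!$ on the residue class of $N$. By (16), $A=X$ with probability tending to one. This proves (ii).

If $\lambda\to\infty$, put $y=X/\lambda$ and take $h=(y-1)/(y+1)$. Then (15) and (17) give $\mathbb E[(y^3-1)(y-1)/(y+1)]\to0$. The integrand is at least $(y-1)^2$, so $X/\lambda\to1$ in $L^2$. Since $0\le A\le X$ and $\mathbb EB=o(\lambda)$, also $A/\lambda\to1$ in $L^2$. This proves (iii).

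*Quintets.* In the remaining cases of (iv), $\lambda\to\infty$. Apply (14) to $g(B)$, where $g(B)-g(B-1)=h(B)$ and $h$ is bounded. As $\epsilon=o(\lambda^2/N^2)$,
$$\mathbb E[a_1u\,h(B+1)-a_2v\,h(B)]=o(\lambda^2/N^2).$$
By the $L^2$ convergence of $A/\lambda$ and by (15) and (16), we may replace $u$ by $\lambda^2/N^2$ and $v$ by $B/N$. This gives
$$\mathbb E[B\,h(B)]=\mu\big(\mathbb Eh(B+1)+o(1)\big).$$
If $\mu\to\mu_0$, then (16) gives tightness, and indicator functions identify the Poisson limit. If $\mu\to\infty$, put $y=B/\mu$ and take $h=(y-1)/(y+1)$, to get $\mathbb E[(y-1)^2/(y+1)]\to0$. $\square$

### 6.5 Proof of Theorem 4.2

We prove (i) for every settled initial state. The first $\lceil\epsilon^{-3}\rceil$ rounds all succeed with probability $1-o(1)$, and these cover the days in question. We stop at the first failure. Write $\Sigma[\cdot]$ for an expected sum over the rounds before stopping.

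*Descent.* Suppose $X\le2m$ initially, where $m\ge C_0\lambda$. Stop also when $X\le m$, or after an arbitrary fixed number of rounds. By (8), both $\Sigma[w]$ and the expected final value of $X$ are at most $C(m+\Sigma[\epsilon+r])$. Since $0\le B(X-2)\le NX$, (13) gives
$$\Sigma[(X)_3]\le CN^3\big(m+\Sigma[\epsilon+r]\big).$$
If $C_0$ is large and $\epsilon$ is small, then $CN^3(\epsilon+r)\le(X)_3/2$ whenever $X>m$. Hence $\Sigma[1]\le CN^3/m^2$. Summing over dyadic levels, the expected number of rounds until $X\le m$ or failure is at most $CN^3/m^2$, from any settled state.

*The differential equation.* Now let $\lambda\le m=o(N)$, fix $L\ge1$, and suppose $X\le Lm$ initially. Run for $O(N^3/m^2)$ rounds, stopping if $X>2Lm$. Directly,
$$\Sigma[\epsilon]=O(m),\qquad\Sigma[r]=o(m),\qquad\Sigma[u]=O(N).$$
Then (8), (9) and (10) give in turn
$$\Sigma[w]=O(m),\qquad\Sigma[v]=O(N),\qquad\Sigma[B(B-1)]/N^2=o(m),$$
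where the last step uses $\Sigma[e]=O(m^2)$. Define
$$Y=X-\frac{3a_3}{a_2N}B(X-2)=X+o(m).$$
In $\mathcal LY$, the terms in $w$ from (11) and (12) cancel. What remains is
$$\mathcal LY=3a_5\epsilon\,(1-X^3/\lambda^3)+\theta,\qquad\Sigma[|\theta|]=o(m).$$
The martingale part of $Y$ has variance at most $C\,\Sigma[w+\epsilon+r]+C(m/N)^2\,\Sigma[u+v]=O(m)$. The main term of the drift has Lipschitz constant $O(m^2/N^3)$. By the inequalities of Doob and Gronwall, with probability $1-o(1)$ the surplus stays within $o(m)$ of the solution of

$$\frac{d\xi}{dk}=3a_5\epsilon\,(1-\xi^3/\lambda^3)\tag{18}$$

with the same initial value. In particular it does not reach $2Lm$.

*Proof of (i).* Round lengths are independent and identically distributed, with mean $(1+o(1))/(2\epsilon N)$ and standard deviation of the same order. So with probability $1-o(1)$, the number of rounds completed by day $t$ is $(1+o(1))k$, where $k=2\epsilon Nt$, and no slip has occurred in the last $\ell$ days. By (7), the solution of (18) started from $X(0)$ equals $\lambda y$ at time $k$.

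Put $m=\lambda(1+y)$. For bounded $s$ we have $1+y(s;y_0)\le Cs^{-1/2}$, uniformly in $y_0$. Hence $m=o(N)$ and $k=O(N^3/m^2)$. Fix a large $L$. If $X(0)\le Lm$, the previous step gives the result.

Otherwise, the solution of (18) passes from $2m$ to $m$ before time $k$, so $k\ge cN^3/m^2$. By the descent estimate, with probability $1-O(1/L)-o(1)$, both the process and this solution come down to $Lm+O(1)$ within $N^3/(Lm^2)$ rounds. From then on the process follows, to within $o(m)$, a translate of the solution by at most that many rounds. The translation changes the value at time $k$ by $O(m/L)$. Let $\epsilon\to0$ and then $L\to\infty$.

*Proof of (ii).* Fix $L$ and restart the process $\lceil L\epsilon^{-5/3}/\gamma\rceil$ days before day $t$. For the all-ones start, Lemma 6.4(i) lets us replace the state at that time by one in $\mathcal W_N$. With probability $1-o(1)$, a settled state is reached within $2/\epsilon=o(\epsilon^{-5/3})$ days. Apply (i) from there. Since $y(L;y_0)\to1$ as $L\to\infty$, uniformly in $y_0\ge0$, the result follows. $\square$

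## References

[ACK10] Anderson, D., Craciun, G. and Kurtz, T. (2010). Product-form stationary distributions for deficiency zero chemical reaction networks. *Bull. Math. Biol.* **72**, 1947–1970.

[BKPR06] Ball, K., Kurtz, T., Popovic, L. and Rempala, G. (2006). Asymptotic analysis of multiscale approximations to reaction networks. *Ann. Appl. Probab.* **16**, 1925–1961.

[BL96] Bergin, J. and Lipman, B. (1996). Evolution with state-dependent mutations. *Econometrica* **64**, 943–956.

[Che75] Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* **3**, 534–545.

[FY90] Foster, D. and Young, H. P. (1990). Stochastic evolutionary game dynamics. *Theor. Popul. Biol.* **38**, 219–232.

[Nor72] Norman, M. F. (1972). *Markov Processes and Learning Models.* Academic Press.

[PS04a] Pemantle, R. and Skyrms, B. (2004). Network formation by reinforcement learning: the long and medium run. *Math. Social Sci.* **48**, 315–327. arXiv:math/0404106.

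[PS04b] Pemantle, R. and Skyrms, B. (2004). Time to absorption in discounted reinforcement models. *Stochastic Process. Appl.* **109**, 1–12. arXiv:math/0404107.

[RE95] Roth, A. and Erev, I. (1995). Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. *Games Econ. Behav.* **8**, 164–212.

[San10] Sandholm, W. (2010). Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. *Theor. Econ.* **5**, 1–26.

[SP00] Skyrms, B. and Pemantle, R. (2000). A dynamic model of social network formation. *Proc. Natl. Acad. Sci. USA* **97**, 9340–9346. arXiv:math/0404101.

[Whi86] Whittle, P. (1986). *Systems in Stochastic Equilibrium.* Wiley.

[You93] Young, H. P. (1993). The evolution of conventions. *Econometrica* **61**, 57–84.
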